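# Scheduling Constant Complex Demands in the First Quadrant: APX-Hardness and a Nearly Tight ETH Bound for Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the scheduling of complex-valued power demands over a horizon whose length is part of the input. Each of $n$ users has one demand, which lies in the first quadrant and is constant over one time interval. The magnitude of the total served demand is capped in every slot, and the total utility is to be maximized. For real demands this is unsplittable flow on a path, which has a PTAS. We show that the complex problem is APX-hard, even with unit utilities and a uniform capacity, when numbers are written in binary. For integer demands and capacities bounded by a polynomial in $n$, we nearly determine the running time of approximation schemes. A $(1-\epsilon)$-approximation can be computed in time $n^{O(\log n/\epsilon^2)}$. Under the Exponential Time Hypothesis (ETH), for every $\delta\in(0,1)$ there is an $\epsilon>0$ for which time $n^{O((\log n)^{1-\delta})}$ does not suffice, even with unit utilities. In both lower bounds, the largest angle between two demands is at or near $\frac\pi2$.

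**Keywords:** Hardness of Approximation, Scheduling, Smart Grid, Unsplittable Flow, Exponential Time Hypothesis

## 1. Introduction

When the supply of a microgrid is limited, its operator has to decide which loads to serve. In an alternating current system, a load is a complex number whose components are its active and reactive power. The supply limit applies to the magnitude of the sum of the loads. The capacity that a load uses up therefore depends on the phases of the loads served with it.

Khonji, Karapetyan, Elbassioni and Chau [1] formalized this task as the complex-demand scheduling problem. For a constant number of time slots they gave a bi-criteria FPTAS and, for first-quadrant demands, a PTAS. For an arbitrary number of slots and first-quadrant demands that are constant in time, they gave a reduction to real-valued unsplittable flow on a path. It loses a factor $\cos\frac\phi2$ against the linear relaxation, where $\phi$ is the largest angle between two demands.

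Unsplittable flow on a path has since been shown to have a PTAS [2]. So, with one demand per user, a PTAS exists if the number of slots is constant, and also if the demands are real. It is natural to expect a PTAS for the common generalization, which we call CUFP$[0,\frac\pi2]$. We show that there is none unless P = NP.

More precisely, we prove three results.

- CUFP$[0,\frac\pi2]$ is APX-hard with unit utilities and the same capacity in all slots (Theorem 1). Thus, unless P = NP, some constant loss in passing from complex to real demands is unavoidable. The proof uses exponentially large numbers.
- Under ETH, there is no PTAS even if all numbers are integers of size at most $n$. For every $\delta\in(0,1)$, some fixed accuracy cannot be reached in time $n^{O((\log n)^{1-\delta})}$ (Theorem 2). This is our main result. It uses non-uniform capacities.
- For polynomially bounded integer demands and capacities, time $n^{O(\log n/\epsilon^2)}$ suffices (Theorem 3). Hence the exponent in Theorem 2 is nearly optimal.

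Both lower bounds come from one effect. Next to a very large active load, a small load is charged essentially for its active power only. Next to a very large reactive load, it is charged for its reactive power only. A constant demand can therefore have unrelated sizes at the two ends of its interval, which lets the intervals carry the edges of an arbitrary graph.

The hard instances have $\phi$ at or near $\frac\pi2$, and we do not exclude a PTAS for a fixed acute angle. We do show that, under ETH, the exponent of an algorithm for a certain fixed accuracy has to grow almost like $\log\sec\phi$ (Corollary 1).

Sec. 2 reviews earlier work and Sec. 3 fixes the notation. Sec. 4 proves APX-hardness. Sec. 5 contains the lower and upper bounds for polynomially bounded data, and Sec. 6 concludes. Two auxiliary lemmas on constraint satisfaction are proved in the appendix.

## 2. Related work

With one time slot, the problem is the complex-demand knapsack problem of Yu and Chau [3]. In the first quadrant it has a PTAS [5] and, unless P = NP, no FPTAS [3, 4]. Strong inapproximability is known at obtuse angles, where demands can cancel [5]. If a user may offer several alternative intervals, as in the general model of [1], then APX-hardness already holds for real unit demands [6]. It also holds for real demands with time windows [7]. Our instances have neither cancellation nor alternatives. To our knowledge, a PTAS had not been ruled out in this setting.

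Real-valued unsplittable flow on a path (UFP) is strongly NP-hard [8]. Bansal et al. [9] gave a quasi-polynomial time approximation scheme (QPTAS) for quasi-polynomially bounded data. Batra et al. [10] removed the bound on the data, and Grandoni, Mömke and Wiese [2] reduced the running time to a polynomial. Our results show that, under ETH, neither step is possible for complex demands.

The closest algorithmic result is that of Karapetyan et al. [11]. They give a QPTAS for a multidimensional generalization of UFP with quasi-polynomially bounded data and apply it to power flow on a line. The point of Theorem 3 is an exponent small enough to meet our lower bound.

Several of our ingredients have appeared before.

- Nested intervals with geometrically growing demands occur in the integrality gap example of [12]. Subdivided graphs are a standard source of APX-hardness [13].
- The curvature of the disc was used to enforce a linear equation in [3, 4, 5].
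- Writing an equality as two budget constraints, and packing several tests into the digits of one number, follow Doron-Arad, Kulik and Manurangsi [14].
- Routing a formula through a small graph with a large alphabet goes back to Marx [15]; see [14] for a gap version. Sharper results of this kind are due to Guruswami et al. [16] and to Bafna, Karthik and Minzer [17].
- Our algorithm uses step profiles as in [9], creates slack by deleting users as in [18], and keeps subproblems simple by balanced cuts as in [19].

## 3. Problem Definitions and Notations

We write $[R]=\{1,\dots,R\}$, and logarithms are to base 2. For complex numbers, $z\le z'$ means that the inequality holds for both the real and the imaginary parts. For real $X>0$ and $Y$ we will use

$$X\le |X+\mathbf iY|\le X+\frac{Y^2}{2X}.\tag{1}$$

### 3.1. Complex-demand Unsplittable Flow

An instance of CUFP$[0,\frac\pi2]$ has slots $\mathcal T=[m]$ with capacities $C_t$, and users $\mathcal N=[n]$. User $k$ has an interval $T_k\subseteq\mathcal T$, a complex demand $s_k\ge0$ and a utility $u_k>0$. We say that $k$ *covers* the slots of $T_k$. For $S\subseteq\mathcal N$ let

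$$s(S,t)=\sum_{k\in S:\ t\in T_k}s_k,\qquad u(S)=\sum_{k\in S}u_k .$$

The problem is

$$\max\ u(S)\qquad\text{subject to}\qquad |s(S,t)|\le C_t\quad\text{for all }t\in\mathcal T.$$

This is the problem $m$-CSP$'[0,\frac\pi2]$ of [1] with one demand per user. Since all demands lie in the first quadrant, every subset of a feasible set is feasible.

An instance is *$U$-bounded* if all capacities, and the real and imaginary parts of all demands, are integers in $[0,U]$.

### 3.2. Approximation Algorithms and Complexity Assumptions

As in [1], an $(\alpha,\beta)$-approximation returns a set $S$ with $u(S)\ge\alpha\cdot\mathrm{OPT}$ and $|s(S,t)|\le\beta C_t$ for all $t$. We omit $\beta$ when it equals 1.

ETH states that, for some $c>0$, no deterministic algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. By the sparsification lemma [20], it excludes time $2^{o(\ell)}$ for formulas with $\ell$ clauses.

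## 4. CUFP$[0,\frac\pi2]$ with a Uniform Capacity

We begin with the simpler construction. Its instances satisfy the no-bottleneck assumption, which [1] identifies as the natural case for smart grids.

**Theorem 1.** *CUFP$[0,\frac\pi2]$ with numbers in binary is APX-hard, even if all utilities are 1 and all capacities are equal.*

*Proof.* Maximum independent set is APX-hard on cubic graphs [21]. Let $G$ be a cubic graph with vertex set $[\nu]$ and $\mu=3\nu/2$ edges. Number the half-edges $h=1,\dots,2\mu$ so that $2j-1$ and $2j$ form the $j$-th edge, and let $v(h)$ be the vertex of $h$. Put

$$a_h=16^h,\qquad b_v=16^{\nu+1-v},\qquad W=\sum_h\big(a_h+b_{v(h)}\big),\qquad C=W^2 .$$

There are $2\mu+\nu$ slots, all of capacity $C$. The users have unit utility and are as follows.

| User | Interval | Demand |
|---|---|---|
| $x_h$ | $\{h,\dots,2\mu+v(h)\}$ | $a_h+\mathbf i\,b_{v(h)}$ |
| $y_h$, $h$ odd | $\{h\}$ | $C-a_h/2$ |
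| $y_h$, $h$ even | $\{h-1,h\}$ | $C-a_h/2$ |
| $z_v$ | $\{2\mu+v\}$ | $\mathbf i\,(C-b_v/2)$ |

Let $G'$ be the graph on the users with edges $z_{v(h)}x_h$, $x_hy_h$ and $y_{2j-1}y_{2j}$. It is $G$ with four new vertices on each edge. We claim that the feasible sets are exactly the independent sets of $G'$.

Two adjacent users share a slot, and the real or the imaginary part of their total demand exceeds $C$. So feasible sets are independent.

Conversely, let $S$ be independent and let $t$ be a slot. At most one user of $S$ of type $y$ or $z$ covers $t$.

- If none does, then $|s(S,t)|\le W\le C$.
- Suppose that $y_h$ does. Then $t\le h$, so every $x_{h'}\in S$ covering $t$ has $h'<h$. The real part of the load lies between $C/2$ and $C-a_h/2+a_h/15\le C-1$. The imaginary part is at most $W$. By (1), the magnitude is at most $C$.
- Suppose that $z_v$ does. Then every $x_h\in S$ covering $t$ has $v(h)>v$. The imaginary part lies between $C/2$ and $C-b_v/2+3b_v/15\le C-1$, and the real part is at most $W$. Again the magnitude is at most $C$.

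This proves the claim.

An independent set of $G$ extends to one of $G'$ by two new vertices per edge. In the other direction, an independent set $S$ of $G'$ has at most two new vertices on each edge, and at most one if it contains both ends of that edge. Removing one end of every such edge leaves an independent set of $G$ of size at least $|S|-2\mu$.

Hence $\mathrm{OPT}=\alpha(G)+3\nu\le13\,\alpha(G)$, where $\alpha(G)\ge\nu/4$ is the independence number. A $(1-\epsilon)$-approximation for the instance thus gives a $(1-13\epsilon)$-approximation for $G$. ∎

## 5. CUFP$[0,\frac\pi2]$ with Polynomially Bounded Data

With polynomially bounded numbers there are only $O(\log n)$ scales. The construction above then encodes a graph of logarithmic size, which can be solved by enumeration. To get a lower bound we let each edge carry $\Theta(\log n)$ bits. These bits are stored in the endpoints of an interval, so that each edge still needs only a constant factor of the range of magnitudes.

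### 5.1. Lower Bound under ETH

We reduce from two forms of constraint satisfaction. Each is given by a loopless multigraph $(V,E)$ without isolated vertices, an alphabet $[R]$, and maps $\pi_{e,v}:[R]\to[R]$ for each edge $e$ and each end $v$ of $e$. A *labeling* is a map $\sigma:V\to[R]$.

- In an *agreement system*, the edge $e=vw$ is violated if $\pi_{e,v}(\sigma_v)\ne\pi_{e,w}(\sigma_w)$.
- In a *budget system*, the graph is bipartite with sides $V_1,V_2$, and $e=vw$ is violated if $\pi_{e,v}(\sigma_v)+\pi_{e,w}(\sigma_w)>R+1$.

A system is *satisfiable* if some labeling violates no edge. The next two lemmas follow from known techniques, and their proofs are in the appendix.

**Lemma 1.** *There is an absolute constant $d$ such that an agreement system with $\mu$ edges can be turned in polynomial time into a budget system with the same alphabet, $O(\mu)$ edges and maximum degree at most $d$. If the former is satisfiable, so is the latter. A labeling of the latter that violates $j$ edges yields, in polynomial time, a labeling of the former that violates at most $j$ edges.*

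**Lemma 2.** *For every $\eta>0$ there are $\gamma>0$ and an algorithm with the following property. Given a 3-CNF formula with $\ell$ clauses, it constructs in time $2^{O(\ell^{1/2+\eta})}$ a budget system of maximum degree at most $d$ with $|E|+\log R=O(\ell^{1/2+\eta})$. If the formula is satisfiable, so is the system. Otherwise every labeling violates at least $\gamma|E|$ edges.*

**Theorem 2.** *Assume ETH. For every $\delta\in(0,1)$ there is an $\epsilon>0$ such that CUFP$[0,\frac\pi2]$ has no $\big(1-\epsilon,\,1+\frac1{3n^2}\big)$-approximation with running time $n^{O((\log n)^{1-\delta})}$. This holds even for $n$-bounded instances with $m\le n$ and unit utilities.*

*Proof.* Given a formula with $\ell$ clauses, apply Lemma 2 with $\eta=\delta/4$, and then Lemma 3 below. Append a slot of capacity 1, together with users of demand 1 and utility 1 that cover only this slot. Add just enough of them, and at least one, to make $n\ge\max\{m,U\}$. This raises the optimum by exactly 1, and $\log n=O(\ell^{1/2+\delta/4})$.

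If the formula is satisfiable, then $\mathrm{OPT}=K+1$, with $K$ as in Lemma 3. Otherwise, since $K+1\le6|E|$,

$$\mathrm{OPT}\le K+1-\frac{\gamma|E|}{d^2}\le\Big(1-\frac{\gamma}{6d^2}\Big)(K+1).$$

By integrality, a load $z$ with $|z|>C_t$ satisfies $|z|^2\ge C_t^2+1>(1+\frac1{3n^2})^2C_t^2$. So the permitted violation admits no additional sets.

For $\epsilon=\gamma/(7d^2)$, an algorithm as in the statement would therefore decide the formula. Its running time would be $2^{O((\log n)^{2-\delta})}=2^{O(\ell^{1-\delta^2/4})}$, and the reduction also takes time $2^{o(\ell)}$. This contradicts ETH. ∎

We remark that, under ETH, the bi-criteria FPTAS of [1] therefore cannot be extended to an arbitrary number of slots, even if a small fixed loss of utility is accepted. For real demands and one demand per user, [2] achieves that weaker guarantee with no violation at all.

**Lemma 3.** *From a budget system of maximum degree at most $d$ one can construct, in time polynomial in $|E|$ and $R$, a $U$-bounded instance of CUFP$[0,\frac\pi2]$ with unit utilities and $O(|E|R)$ users and slots, where*

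$$U=(2^{|E|}R)^{O(1)}\qquad\text{and}\qquad\cos\phi\ge2^{-O(|E|)}.$$

*With $K=3|E|+|V|\le5|E|$, the following hold.*

*(i) If the system is satisfiable, then some feasible set has $K$ users.*

*(ii) Every feasible set $S$ has $|S|\le K$, and yields in polynomial time a labeling that violates at most $d^2(K-|S|)$ edges.*

*Proof.* There are three kinds of users. The *arms* of a vertex express its label through their lengths, and the curvature of the disc forces them to agree. The *ballast* of the vertex makes that curvature negligible in the slots where the lengths are read. A *link* for an edge has to fit between an arm of one end and an arm of the other.

**Scales.** Let $D=8d$. Order $V_1$, and set $a_e=D^{|E|+i}$ for every edge $e$ at its $i$-th vertex. Order $V_2$, list the edges vertex by vertex in that order, and set $b_e=D^i$ for the $i$-th edge of the list. The *size* of $e$ is $a_e$ on side 1 and $b_e$ on side 2.

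When a vertex $v$ is under discussion, $g$ is its degree and $e_1,\dots,e_g$ are its edges, in list order if $v\in V_2$. Their sizes on the side of $v$ are $r_1,\dots,r_g$. We put $\rho=r_1\ge8$ and $F_j=r_1+\dots+r_j$, with $F_0=0$. Summing geometric series gives three facts.

- **(F1)** The edges at the vertices that precede $v$ on its side have total size at most $\rho/7$ on that side.
- **(F2)** If $v\in V_1$, then $r_1=\dots=r_g=\rho$ and $\sum_{e\in E}b_e\le\rho/7$.
- **(F3)** If $v\in V_2$, then $F_{j-1}\le r_j/7$, and so $r_j-F_{j-1}-\rho/2>1$.

**Codes.** Let $A=d^2R+1$. For a vertex of degree $g$, associate with each pair $(j,\sigma)\in[g]\times[R]$ the $2g-1$ digits

$$g\cdot\mathbb 1[j=i]-1\quad(i\in[g]),\qquad\quad \sigma\cdot\big(\mathbb 1[j=i]-\mathbb 1[j=i+1]\big)\quad(i\in[g-1]).$$

Let $c(j,\sigma)$ be the integer with these signed digits in base $A$. Then $|c(j,\sigma)|<A^{2d}$.

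Consider a set of $g$ pairs. In each position, the sum of their digits has absolute value less than $A$. Their codes therefore add up to zero if and only if every digit sum is zero. The first $g$ positions then say that each $j$ occurs once, and the others say that all the labels are equal. This gives:

- **(F4)** The codes of $g$ pairs add up to zero if and only if the pairs are $(1,\sigma),\dots,(g,\sigma)$ for a single $\sigma$.

**Local coordinates.** Let

$$Z=4\sum_{e\in E}(a_e+b_e),\qquad N=Z+dA^{2d},\qquad \omega=\frac{Z+\mathbf i}{Z-\mathbf i}.$$

The *local coordinate* of $z\in\mathbb C$ is $z\bar\omega$ on side 1 and $\mathbf i\bar z\bar\omega$ on side 2. Both maps are real-linear isometries. The second one first exchanges the real and imaginary parts. The small rotation by $\omega$ will keep the arms inside the first quadrant.

**Slots.** Each vertex owns a block of consecutive slots. The blocks of $V_1$ are laid out in order from the left end of the horizon inwards, and those of $V_2$ in order from the right end inwards.

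Read from the outside in, the block of $v$ consists of a *hub* slot, then *windows* $1,\dots,g$, and finally, if $v\in V_1$, a *gate* slot. Window $j$ belongs to the edge $e_j$. It has $R$ slots, numbered $1,\dots,R$ from the outside in. The capacities are as follows.

| Slot | Capacity |
|---|---|
| hub | $gN^6+\rho/2$ |
| slot $x<R$ of window $j$ | $N^{12}+(g-j+1)N^6+F_{j-1}+\rho/2$ |
| slot $R$ of window $j$ | $N^{12}+(g-j)N^6+F_j+\rho/2$ |
| gate | $g\rho+\rho/2$ |

**Users.** All utilities are 1.

- Each vertex $v$ has one *ballast*. It covers exactly the windows of $v$, and its demand has local coordinate $N^{12}$.
- Each vertex $v$ has an *arm* $(j,\sigma)$ for every $j\in[g]$ and $\sigma\in[R]$. It extends from the hub inwards and stops just before slot $\pi_{e_j,v}(\sigma)$ of window $j$. Its demand has local coordinate $N^6+\mathbf iN^4c(j,\sigma)$.
- Each edge $e$ has a *link* $(e,x)$ for every $x\in[R]$. It extends from slot $x$ of the window of $e$ on side 1 to slot $R+1-x$ of the window of $e$ on side 2, both included. Its demand is $a_e+\mathbf ib_e$.

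Let $\theta=\arctan(1/Z)$, so that $\arg\omega=2\theta$. The local coordinates of arms and ballasts have arguments in $[-\theta,\theta]$, and the link demands have arguments in $[\theta,\frac\pi4]$. Hence all demands have arguments in $[\theta,\frac\pi2-\theta]$, and $\cos\phi\ge\sin2\theta\ge1/Z=2^{-O(|E|)}$.

Multiplying all demands and capacities by $Z^2+1$ makes them integral, with $U\le N^{15}=(2^{|E|}R)^{O(1)}$. We analyze the instance before this scaling.

On a given side, let the *size* of a ballast be $N^{12}$, that of an arm $N^6$, and that of a link the size of its edge. A set of links with at most two per edge has total demand of magnitude at most $Z/2$. Since $|\omega-1|<2/Z$, we obtain:

- **(F5)** If a set of users covers a common slot and has at most two links per edge, then the real part of the local coordinate of its total demand is within 1 of its total size.

In particular, such a set is infeasible if its total size exceeds the capacity of the slot by more than 1.

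**Proof of (i).** Let $\sigma$ violate no edge. At every vertex $v$ select the ballast and the arms $(j,\sigma_v)$ for $j\in[g]$. For every edge $e=vw$ with $v\in V_1$, select the link $(e,\pi_{e,v}(\sigma_v))$. These are $K$ users. Since $e$ is not violated, its link overlaps neither of the two selected arms that belong to $e$.

At a gate, (F1) and (F2) bound the magnitude of the load by $g\rho+2\rho/7$, which is within the capacity.

The hub of $v$ is covered by $g$ arms and by links of earlier vertices. A slot of window $j$ is covered by:

- the ballast and the arms $j+1,\dots,g$;
- the links of earlier vertices and of $e_1,\dots,e_{j-1}$;
- at most one of arm $j$ and the link of $e_j$.

Arm $j$ never covers slot $R$, and $r_j\le N^6$. By (F1), the total size at a hub or window slot is therefore at most its capacity minus $(\rho/2-\rho/7)$. This margin is at least 2.

Let $X+\mathbf iY$ be the local coordinate of the load. At the hub the codes cancel by (F4), so $|Y|\le N$ and $X\ge N^6/2$. In a window, $|Y|\le N^5+N\le N^6$ and $X\ge N^{12}/2$. In both cases $Y^2/(2X)\le1$. By (1) and (F5), the magnitude of the load exceeds the total size by at most 2. So the selection is feasible.

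**Proof of (ii).** Let $S$ be feasible, and recall that its subsets are feasible as well.

All arms of $v$ cover its hub, so $S$ contains at most $g$ of them. Suppose that it contains exactly $g$, and that their codes have a nonzero sum. As $g\rho\le N$, the squared magnitude of their total demand is at least

$$g^2N^{12}+N^8>g^2N^{12}+g\rho N^6+\rho^2/4=(gN^6+\rho/2)^2,$$

which is impossible. By (F4), the $g$ arms are thus $(1,\sigma_v),\dots,(g,\sigma_v)$ for one label $\sigma_v$.

If $v\in V_1$, then all links of its edges cover its gate and have real part $\rho$. So $S$ contains at most $g$ of these links.

Assign arms and ballasts to their vertices, and each link to the end of its edge in $V_1$. A vertex of $V_1$ receives at most $2g+1$ users of $S$, and a vertex of $V_2$ at most $g+1$. These bounds add up to $K$, so $|S|\le K$.

Call a vertex *full* if it attains its bound. At most $K-|S|$ vertices are not full. Each full vertex $v$ has its ballast in $S$ and has a label $\sigma_v$ as above. Label the other vertices arbitrarily.

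Call $v\in V_1$ *good* if it and all its neighbors are full. At most $d(K-|S|)$ vertices of $V_1$ are not good, and they meet at most $d^2(K-|S|)$ edges. It remains to show that no edge at a good vertex is violated.

First let $w\in V_2$ be full, and let $e$ be its $j$-th edge. In this paragraph the notation refers to $w$. Two links of $e$, together with the ballast and the arms $j+1,\dots,g$, all cover slot $R$ of window $j$. Their total size exceeds its capacity by

$$2r_j-F_j-\rho/2=r_j-F_{j-1}-\rho/2>1,$$

using (F3). So $S$ contains at most one link $(e,x)$ of $e$. If $R+1-x<\pi_{e,w}(\sigma_w)$, then this link, the ballast and the arms $j,\dots,g$ all cover slot $R+1-x<R$ of window $j$. The excess is again $r_j-F_{j-1}-\rho/2>1$. Hence

$$\pi_{e,w}(\sigma_w)\le R+1-x.\tag{2}$$

Now let $v\in V_1$ be good, and let the notation refer to $v$. The set $S$ contains $g$ links of edges at $v$, and at most one for each edge. So it contains exactly one for each edge. Let $(e,x)$ be the link of $e=e_j$. If $x<\pi_{e,v}(\sigma_v)$, then slot $x<R$ of window $j$ is covered by the ballast, the arms $j,\dots,g$ and the links of $e_1,\dots,e_j$. Their total size exceeds the capacity by $r_j-\rho/2=\rho/2>1$. Hence $\pi_{e,v}(\sigma_v)\le x$. Adding this to (2) shows that $e$ is not violated. ∎

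The bound on $\cos\phi$ in Lemma 3 does not depend on $R$. This has a consequence for acute angles.

**Corollary 1.** *Assume ETH. There is an $\epsilon>0$ such that the following holds for every $\delta\in(0,1)$ and every computable $f$. No algorithm, given an integer $\kappa$ and an instance of CUFP$[0,\frac\pi2]$ of length $L$ with $\cos\phi\ge2^{-\kappa}$, computes a $(1-\epsilon)$-approximation in time $f(\kappa)L^{O(\kappa^{1-\delta})}$.*

*Proof.* Guruswami et al. [16, Theorem 1.2] prove the following under ETH, for some constant $\gamma_1>0$. Given a satisfiable binary constraint satisfaction instance with $k$ variables, $O(k)$ constraints and alphabet size $R$, satisfying a $1-\gamma_1$ fraction of the constraints takes time $f(k)R^{k^{1-o(1)}}$, for every computable $f$.

Such an instance gives an agreement system on its variable–constraint incidence graph. The labels of a constraint are its satisfying pairs, and labels are repeated as needed to fill the alphabet $[R^2]$. Apply Lemmas 1 and 3. The result has $\kappa=O(k)$ and $L=(kR)^{O(1)}$. A $(1-\epsilon)$-approximate solution yields an assignment that violates an $O(\epsilon)$ fraction of the constraints. For small $\epsilon$ this contradicts the cited bound. ∎

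### 5.2. A Nearly Matching QPTAS

Consider a $U$-bounded instance. We may assume $m\le2n$: discard the uncovered slots, and merge consecutive slots that are covered by the same users, keeping the smallest capacity.

A *profile* on an interval $J$ of slots is a map $P:J\to\mathbb C$ whose values have integer real and imaginary parts in $[0,U]$. A *jump* of $P$ is a pair $t,t+1\in J$ with $P(t)\ne P(t+1)$. Let

$$B=\lfloor 8\log(1+U)/\epsilon\rfloor+1 .$$

A *subproblem* $(J,P)$ consists of an interval $J$ and a profile $P$ on it that has at most $2B$ jumps and satisfies $|P(t)|\le C_t$ on $J$. A solution of it is a set $S$ of users with intervals inside $J$ such that $|P(t)+s(S,t)|\le C_t$ for all $t\in J$. The original problem is $(\mathcal T,0)$.

Algorithm 1 splits $J$ at a slot that halves the jumps of $P$. It then guesses a profile $Q$ to be reserved for the users covering that slot. Halving makes room for the jumps of $Q$, so no profile is ever rounded a second time.

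---

**Algorithm 1.** CUFP-QPTAS$[J,P]$, with the result of every call stored and reused

**Require:** a subproblem $(J,P)$; accuracy parameter $\epsilon$
**Ensure:** a $(1-3\epsilon)$-approximate solution of $(J,P)$

1. If $J=\varnothing$, return $\varnothing$.
2. Choose $t^*\in J$ such that $P$ has at most $B$ jumps on each of $J^-=\{t\in J:t<t^*\}$ and $J^+=\{t\in J:t>t^*\}$.
3. For each profile $Q$ on $J$ with at most $B$ jumps and $|P(t)+Q(t)|\le C_t$ on $J$:
   - (a) Among the users with $t^*\in T_k\subseteq J$, find a set $S^0$ that maximizes the utility within a factor $1-\epsilon$, subject to $s(S^0,t)\le Q(t)$ on $J$.
   - (b) Let $S^\pm\leftarrow$ CUFP-QPTAS$[J^\pm,(P+Q)|_{J^\pm}]$.
4. Return the best of the sets $S^-\cup S^0\cup S^+$.

---

**Theorem 3.** *For $\epsilon\in(0,\frac13)$, Algorithm 1 is a $(1-3\epsilon,1)$-approximation for $U$-bounded instances of CUFP$[0,\frac\pi2]$. Up to a factor polynomial in the input length, its running time is $(2nU)^{O(\log(2U)/\epsilon^2)}$. For $U=n^{O(1)}$ this is $n^{O(\log n/\epsilon^2)}$.*

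*Proof.* In Step 2 we can take a slot next to the median jump of $P$, or any slot if $P$ is constant. The profile $P+Q$ then has at most $2B$ jumps on each of $J^\pm$. So the recursive calls are to subproblems on shorter intervals. Since the magnitude is monotone in the first quadrant, every set considered in Step 4 is a solution of $(J,P)$.

There are $(2nU)^{O(B)}$ subproblems, and at most that many choices of $Q$ for each. In Step 3(a) all users cover $t^*$. On each constant piece of $Q$ it therefore suffices to check the slot nearest to $t^*$. The step is thus a knapsack problem with at most $2(B+1)$ linear constraints. The scheme of Frieze and Clarke [22] solves it within $1-\epsilon$ by means of $n^{O(B/\epsilon)}$ linear programs. This gives the running time.

We prove the ratio by induction on $|J|$. Split an optimal solution of $(J,P)$ into the set $O^0$ of users covering $t^*$ and the sets $O^\pm$ of users inside $J^\pm$. Apply Lemma 4 below to $O^0$, and restrict the resulting profile $Q$ to $J$.

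Since $Q(t)\le s(O^0,t)$, this profile is tried in Step 3, and $O^\pm$ are solutions of the two resulting subproblems. For this $Q$, Step 3(a) obtains utility at least $(1-\epsilon)(1-2\epsilon)u(O^0)\ge(1-3\epsilon)u(O^0)$. By induction, Step 3(b) obtains at least $(1-3\epsilon)u(O^\pm)$. Adding the three bounds completes the proof. ∎

**Lemma 4.** *Let $S$ be a feasible set of users that all cover a slot $t^*$. There are a set $S'\subseteq S$ with $u(S')\ge(1-2\epsilon)u(S)$ and a profile $Q$ on $\mathcal T$ with at most $B$ jumps such that $s(S',t)\le Q(t)\le s(S,t)$ for all $t$.*

*Proof.* Form $S'$ by deleting each user independently with probability $\epsilon$. We first define the real part of $Q$ on the slots $t\le t^*$.

Let $p(t)=\mathrm{Re}\,s(S,t)$ and $\Delta(t)=\mathrm{Re}\,s(S\setminus S',t)$, with $p(0)=\Delta(0)=0$. On these slots both functions are nondecreasing, integral and at most $U$. Set $\tau_0=0$. As long as possible, let $\tau_{i+1}$ be the first slot $t\in(\tau_i,t^*]$ with

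$$p(t)-p(\tau_i)>\Delta(\tau_i).$$

Put $\mathrm{Re}\,Q(t)=p(\tau_i)$, where $\tau_i$ is the last term of the sequence with $\tau_i\le t$. Then

$$p(t)-\Delta(t)\le p(t)-\Delta(\tau_i)\le\mathrm{Re}\,Q(t)\le p(t),$$

which are the required inequalities.

To count the terms, condition on the random choices for the users that start at or before $\tau_i$. They determine whether $\tau_{i+1}$ exists, and its value. If it exists, the users starting in $(\tau_i,\tau_{i+1}]$ have total real part $M\ge1+\Delta(\tau_i)$, and their random choices are still unexposed. Let $X\in[0,M]$ be the deleted part of $M$, so that $\mathbb E X=\epsilon M$. We have

$$\log\frac{1+\Delta(\tau_{i+1})}{1+\Delta(\tau_i)}\ \ge\ \log\Big(1+\frac XM\Big)\ \ge\ \frac XM .$$

Each new term thus raises $\log(1+\Delta)$ by at least $\epsilon$ in conditional expectation. The total rise is at most $\log(1+U)$. So the expected number of terms after $\tau_0$ is at most $\log(1+U)/\epsilon$.

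Treat the imaginary part in the same way, and the slots $t>t^*$ symmetrically, starting from the right end. The expected number of terms in the four sequences is at most $4\log(1+U)/\epsilon$. By Markov's inequality, it exceeds twice this bound with probability less than $\frac12$. Likewise, the deleted utility exceeds $2\epsilon\,u(S)$ with probability less than $\frac12$. Choose an outcome in which neither happens. Each term causes at most one jump, and there may be one more between $t^*$ and $t^*+1$. Hence $Q$ has at most $B$ jumps. ∎

## 6. Conclusion

Complex demands make scheduling harder to approximate even when they are constant in time, cannot cancel, and come without alternatives. With binary data the problem is APX-hard at a uniform capacity. With polynomially bounded integer data, the best exponent of an approximation scheme is $(\log n)^{1-o(1)}$ under ETH, in the sense of Theorems 2 and 3. For real demands the exponent is a constant for each fixed accuracy.

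The hardness constants obtained here are close to 1. They show that a constant loss is necessary, but not that the factor $\cos\frac\phi2$ of [1] is the right one. It would be interesting to find the best ratio achievable in polynomial time. Our lower bounds also leave undecided the case in which the data are polynomially bounded and the no-bottleneck assumption holds as well.

## Appendix

### Proof of Lemma 1

We use the expander replacement of [23]; see also [24]. For some constant $d_0$ and every $g$, one can construct in polynomial time a multigraph on $g$ vertices, of maximum degree at most $d_0$, in which at least $2|X|$ edges leave every set $X$ with $|X|\le g/2$.

Replace each vertex of degree $g$ by $g$ copies, each inheriting one of its edges. Join the copies by such an expander, with identity maps on its edges.

Given a labeling of the copies, give each original vertex a most frequent label of its copies. Every other label is held by at most half of the copies. The number of violated expander edges is therefore at least the number of copies that hold other labels. Each such copy affects only one original edge. So this decoding does not increase the number of violated edges.

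Next, subdivide every edge by a new vertex whose two maps are the identity. This makes the graph bipartite. Finally, replace each edge with maps $(\pi,\pi')$ by two budget edges with maps $(\pi,\,R+1-\pi')$ and $(R+1-\pi,\,\pi')$. They require $\pi\le\pi'$ and $\pi'\le\pi$, respectively.

All three steps preserve satisfiability. In the last two, a violated edge forces a violation among the edges that replace it. The number of edges grows by a constant factor, and all degrees are at most $d=2d_0+4$. ∎

### Proof of Lemma 2

We use two known facts.

The first is the quasi-linear PCP theorem [24], combined with the occurrence reduction of [23]. There are constants $\gamma_0>0$ and $d_1\ge3$, and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to 3-CNF formulas with $\ell'\le\ell(\log\ell)^{O(1)}$ clauses in which each variable occurs at most $d_1$ times. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, then every assignment falsifies at least $\gamma_0\ell'$ clauses of the output.

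The second is rearrangeability [25]. Every permutation of $[q]^p$ can be written, in time polynomial in $q^p$, as a product of $2p-1$ permutations, each of which changes only one fixed coordinate.

Apply the first fact to the given formula. Fix an integer $r$ with $\frac1{2r}<\eta$; constants below may depend on $r$. Let $q\ge2d_1$ be the least integer with $q^{2r}\ge6\ell'$. Then $q^{2r}=O(\ell')$.

Call the elements of $[q]^{2r}$ *cells*. The cells that share their first $r$ coordinates form a *page*. There are $q^r$ pages, each with $q^r$ cells.

Place the at most $3\ell'$ variable occurrences into distinct cells in two ways. In the first placement, the occurrences of each variable lie on one page. In the second, the occurrences in each clause lie on one page. Filling the pages one after another achieves this, because a page is closed only when it is more than half full.

Take a permutation of the cells that carries the first placement to the second. Factor it as $\psi_h\circ\dots\circ\psi_1$ with $h=4r-1$, using the second fact. Since $\psi_i$ changes only one coordinate, the pages can be grouped into $\psi_i$-invariant *bundles* of at most $q$ pages each.

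We build an agreement system with layers $0,\dots,h+1$.

- Layer $0$ has a vertex for each page. Its labels are the 0/1 fillings of the page that are constant on the occurrences of each variable in the first placement. The filling is the *output* of the vertex.
- Layer $i\in[h]$ has a vertex for each bundle of $\psi_i$. Its labels are all 0/1 fillings of the bundle. The filling is its *input*, and the filling moved by $\psi_i$ is its *output*.
- Layer $h+1$ has a vertex for each page. Its labels are the fillings that satisfy all clauses on that page in the second placement. The filling is its *input*.

For each $i\in\{0,\dots,h\}$ and each page, an edge joins the vertices of layers $i$ and $i+1$ that contain the page. It requires the output of the former to equal the input of the latter on that page.

There are $4rq^r$ edges. Every label set is nonempty and has at most $R=2^{q^{r+1}}$ elements. We repeat labels to obtain the alphabet $[R]$, and identify the fillings of a page with distinct elements of $[R]$.

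A satisfying assignment, moved through the layers, violates no edge.

Suppose now that the formula is unsatisfiable, and take any labeling. Layer $0$ defines an assignment, which falsifies at least $\gamma_0\ell'$ clauses. Each such clause has an occurrence whose bits in layers $0$ and $h+1$ differ. On its way through the layers, this occurrence passes through a violated edge. An edge carries at most $q^r$ occurrences. So at least $\gamma_0\ell'/q^r=\Omega(q^r)$ edges are violated, which is a constant fraction of all edges.

Finally, apply Lemma 1. The resulting budget system has

$$|E|+\log R=O(q^{r+1})=O\big(\ell'^{\,1/2+1/(2r)}\big)=O(\ell^{1/2+\eta}),$$

and it is constructed in time polynomial in $\ell$ and $R$. ∎
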